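\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dd}{\mathrm{d}}

\title{\bfseries Volterra Equations with Completely Monotone Memory:\\
The Modal Trichotomy by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of Herrera-Mar\'in's modal stability trichotomy for Volterra
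equations on networks, including all of its rates. The hypotheses are the original ones: a fixed
regime, a common orthonormal eigenbasis for the excitation and the Laplacian, nonnegative gains,
and an integrable completely monotone kernel with either an exponential moment or a fractional
low-frequency expansion. Restarting the equation shows that the scalar resolvent $R(s+t)$ is an
inner product of a vector depending on $s$ with the same vector at $t$. Hence $e^{-\sigma t}R(t)$
is convex, and it is nonincreasing whenever it is bounded. Each rate can then be read from the
characteristic function on the real axis, with no contour integral, spectral representation, or
renewal theorem. We also obtain the leading constants in the critical and supercritical cases, and
correct the endpoint of the associated global stability criterion for the fractional class.
\end{abstract}

%% ============================================================================
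\section{Introduction}
%% ============================================================================

\subsection{The equation and the question}

Herrera-Mar\'in \cite{HM} studies network dynamics with self-exciting memory and switching regimes.
In a fixed regime and without forcing, the node states $X(t)\in\R^n$ and the intensities
$\Lambda(t)\in\R^n$ obey
\begin{equation}
\label{eq:network}
\dot X=-c_xX-\kappa LX,\qquad
\dot\Lambda=-c_\lambda\Lambda+\int_0^t g(t-s)\,A\big(X(s)+\Lambda(s)\big)\,\dd s .
\end{equation}
Here $c_x,c_\lambda>0$, $\kappa\ge0$, $L$ is a graph Laplacian, $A$ is an excitation matrix, and
$g$ is a completely monotone kernel of finite mass $G$.

Suppose that $A$ and $L$ have a common orthonormal eigenbasis and that the eigenvalues $a_j$ of $A$
are nonnegative. The main stability result of that paper, \cite[Theorem~4.1]{HM}, classifies mode
$j$ by comparing $a_jG$ with $c_\lambda$. If $g$ has an exponential moment, the mode decays
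exponentially below the threshold and tends to a constant at the threshold. If instead
$G-\widehat g(\xi)\sim b\xi^\beta$ as $\xi\downarrow0$, with $b>0$ and $0<\beta<1$, the mode is
$O(t^{-1-\beta})$ below the threshold and generically of exact order $t^{\beta-1}$ at it. Above the
threshold there are exponentially growing solutions. We ask how little is needed to prove all this.

\subsection{The difficulty and our contributions}

The argument in \cite{HM} inverts the Laplace transform by contour shifts, residues, and integration
around a branch cut. The last step is only sketched there. It needs control of the transform near
the negative axis, whereas the expansion of $\widehat g$ is assumed along the positive axis. We
avoid the inversion altogether. Under the hypotheses just described, we provide the following.

\begin{enumerate}[leftmargin=1.6em,itemsep=4pt]
\item \textbf{Monotonicity from one identity} (Section~\ref{sec:resolvent}). Variation of constants
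writes the resolvent $R(s+t)$ as an inner product. Since squared norms are nonnegative,
$e^{-\sigma t}R(t)$ is nonnegative and convex. This single fact serves all three cases and both
kernel classes.

\item \textbf{The full trichotomy} (Section~\ref{sec:modal}). The exponential estimate and the
$O(t^{-1-\beta})$ estimate each reduce to one inequality. The neutral limit and the supercritical
growth are limits of monotone functions. Only the critical fractional rate needs a Tauberian
argument, which we include.

\item \textbf{The endpoint of the global criterion} (Corollary~\ref{cor:global}). For the
fractional class, \eqref{eq:network} is still asymptotically stable at the threshold. The strict
inequality in \cite[Corollary~4.3]{HM} must therefore be weakened for that class.
\end{enumerate}

\subsection{Relation to earlier proofs}

Three comparisons show what is borrowed and what is saved.

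First, the closest earlier argument is that of Appleby and Krol \cite[Theorem~3.2]{AK}. They obtain
the critical rate for continuous positive kernels with a log-convex, regularly varying tail
integral. The plan of proving that the resolvent decreases and then applying Karamata's theorem is
taken from them. Their proof imports the monotonicity from a theorem on integral resolvents of
log-convex kernels. For the neutral limit and the subcritical rate they invoke further results, the
latter from the theory of subexponential kernels \cite[Corollary~3.3 and Section~5.1]{AK}. Those
tools reach kernels that are not completely monotone. For the present theorem,
Lemma~\ref{lem:monotone} lets us dispense with all three.

Second, the conclusion of Lemma~\ref{lem:monotone} is known in a stronger form. At or below the
threshold the characteristic function is a complete Bernstein function. Its reciprocal is then a
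Stieltjes function \cite[Chapter~7]{SSV}, so $R$ is completely monotone. That duality rests on the
integral representation of Pick functions. Darrow and Stepaniants \cite{DS} develop a general
spectral theory for equations of this type. Our proof needs no representing measure for $R$.

Third, the inner product comes from a familiar idea. For symmetric $S$ one has
$\langle e^{(s+t)S}v,v\rangle=\langle e^{sS}v,e^{tS}v\rangle$. This underlies the complete
monotonicity of return probabilities of reversible Markov chains in continuous time (see
\cite{Kingman}), and completely monotone memory arises when one coordinate of a symmetric linear
system is observed \cite[Section~1]{DS}. We derive the identity directly from the scalar equation,
so no generator or semigroup has to be constructed. Our contribution is the resulting short route
to the whole trichotomy.

A later preprint \cite{HM2} contrasts the two kinds of critical behavior. It also cites a published
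article on the threshold and the critical asymptotics, which we have not consulted. Our comments on
statements and proofs concern \cite{HM}.

\subsection{Notation and plan}

We write $(f*h)(t)=\int_0^tf(t-s)h(s)\,\dd s$ and
$\widehat f(\xi)=\int_0^\infty e^{-\xi t}f(t)\,\dd t$. The letter $M\ge1$ denotes a constant
independent of time and of the initial data. Section~\ref{sec:setting} lists the hypotheses,
Section~\ref{sec:resolvent} treats the resolvent, Section~\ref{sec:modal} proves the theorem, and
Section~\ref{sec:discussion} comments on its scope.

%% ============================================================================
\section{Modal setting}
\label{sec:setting}
%% ============================================================================

\subsection{Gains and memory kernels}

The following hypotheses are those of \cite[Theorem~4.1]{HM}, with the regime index omitted.

\begin{assumption}[Common eigenbasis and nonnegative gains]
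\label{ass:modes}
There is an orthonormal basis $v_1,\dots,v_n$ of $\R^n$ with $Lv_j=\ell_jv_j$ and $Av_j=a_jv_j$,
where $\ell_j\ge0$ and $a_j\ge0$.
\end{assumption}

\begin{assumption}[Kernel]
\label{ass:kernel}
The kernel $g$ is the Laplace transform of a positive measure on $(0,\infty)$, and
$G=\int_0^\infty g(t)\,\dd t<\infty$. In addition, one of the following holds:
\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=3em]
\item\label{C1} $\int_0^\infty e^{\eta t}g(t)\,\dd t<\infty$ for some $\eta>0$;
\item\label{C2} $\widehat g(\xi)=G-b\xi^\beta+o(\xi^\beta)$ as $\xi\downarrow0$, for some $b>0$ and
$\beta\in(0,1)$.
\end{enumerate}
\end{assumption}

The representation of $g$ is Bernstein's form of complete monotonicity, and is hypothesis (K3) of
\cite{HM}.

\subsection{A single mode}

Fix $j$ and put $a=a_j$, $c=c_\lambda$, $\delta=c_x+\kappa\ell_j>0$, and $k=ag$. Since $a\ge0$,
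there is a positive measure $\nu$ such that
\begin{equation}
\label{eq:bernstein}
k(t)=\int_{(0,\infty)}e^{-rt}\,\nu(\dd r).
\end{equation}
The coordinates $x,\lambda$ of $X,\Lambda$ along $v_j$ solve
\begin{equation}
\label{eq:mode}
\dot x=-\delta x,\qquad \dot\lambda=-c\lambda+k*(x+\lambda),\qquad
(x(0),\lambda(0))=(x_0,\lambda_0).
\end{equation}
The branching ratio and the characteristic function of the mode are
\[
\rho=aG=\widehat k(0),\qquad D(\xi)=\xi+c-\widehat k(\xi).
\]
The initial data will enter the asymptotics through
\[
m(\sigma)=\lambda_0+\frac{c+\sigma}{\delta+\sigma}\,x_0\qquad(\sigma>-\delta).
\]

%% ============================================================================
\section{The scalar resolvent and its monotonicity}
\label{sec:resolvent}
%% ============================================================================

\subsection{Variation of constants}

For continuous $f$, the problem
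\begin{equation}
\label{eq:forced}
\dot y=-cy+k*y+f,\qquad y(0)=y_0,
\end{equation}
is equivalent to $y+h*y=y_0+1*f$ with $y$ continuous, where $h=c-1*k$. As $h$ is bounded, Picard
iteration gives a unique solution on $[0,\infty)$. The \emph{resolvent} $R$ is the solution with
$y_0=1$ and $f=0$. Since $R+h*R=1$, substitution shows that the solution of \eqref{eq:forced} is
\begin{equation}
\label{eq:voc}
y=y_0R+R*f.
\end{equation}

\begin{lemma}[Reduction to the resolvent]
\label{lem:transfer}
Let $w(t)=e^{-\sigma t}(1+t)^\gamma$ with $\sigma>-\delta$ and $\gamma\ge0$. If $wR$ is bounded,
then $w(t)|\lambda(t)|\le M(|x_0|+|\lambda_0|)$. If $w(t)R(t)\to K\in\R$ as $t\to\infty$, then also
$w(t)\lambda(t)\to m(\sigma)K$.
\end{lemma}

\begin{proof}
The sum $y=x+\lambda$ solves \eqref{eq:forced} with $f=(c-\delta)x$, so
\[
\lambda(t)=(x_0+\lambda_0)R(t)+(c-\delta)x_0\int_0^tR(t-s)e^{-\delta s}\,\dd s-x_0e^{-\delta t}.
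\]
Multiply by $w(t)$. Since $w(t)\le w(t-s)w(s)$, the integrand is then dominated by the integrable
function $\|wR\|_\infty w(s)e^{-\delta s}$. Also $w(t)e^{-\delta t}\to0$, and the bound follows. If
$wR\to K$, then $w(t)R(t-s)\to Ke^{-\sigma s}$ for each $s$. By dominated convergence, $w\lambda$
tends to $K\big(x_0+\lambda_0+\frac{c-\delta}{\delta+\sigma}x_0\big)=m(\sigma)K$.
\end{proof}

\subsection{Restarting the equation}

\begin{lemma}[Monotonicity]
\label{lem:monotone}
Let $\sigma\in\R$ satisfy $\widehat k(\sigma)<\infty$ and $D(\sigma)\ge0$. Then
$u(t)=e^{-\sigma t}R(t)$ is nonincreasing, takes values in $[0,1]$, and satisfies
$\widehat u(\xi)=1/D(\sigma+\xi)$ for $\xi>0$.
\end{lemma}

\begin{proof}
\emph{Step 1: $u$ is nonnegative and convex.} Fix $s\ge0$. The function $t\mapsto R(s+t)$ solves
\eqref{eq:forced} with $y_0=R(s)$ and the continuous forcing $f(t)=\int_0^sk(t+q)R(s-q)\,\dd q$.
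By \eqref{eq:voc} and \eqref{eq:bernstein},
\begin{equation}
\label{eq:restart}
\begin{aligned}
R(s+t)&=R(s)R(t)+\int_0^t\!\!\int_0^sR(t-p)\,k(p+q)\,R(s-q)\,\dd q\,\dd p\\
&=R(s)R(t)+\int\varphi_s(r)\varphi_t(r)\,\nu(\dd r),
\end{aligned}
\end{equation}
where $\varphi_t(r)=\int_0^te^{-rp}R(t-p)\,\dd p$. Fubini's theorem applies because $R$ is locally
bounded and $k$ is integrable, and the case $s=t$ shows that $\varphi_t\in L^2(\nu)$. Thus
$u(s+t)=\langle V_s,V_t\rangle$ for the vectors
$V_t=e^{-\sigma t}(R(t),\varphi_t)\in\R\oplus L^2(\nu)$. In particular,
\[
u(2t)=\|V_t\|^2\ge0,\qquad u(2s)+u(2t)-2u(s+t)=\|V_s-V_t\|^2\ge0 .
\]
Being continuous and midpoint convex, $u$ is convex.

\emph{Step 2: $u$ is bounded.} We have $\dot u=-(c+\sigma)u+k_\sigma*u$, where
$k_\sigma(t)=e^{-\sigma t}k(t)\ge0$ has mass $\widehat k(\sigma)$. Integrating and using $u\ge0$
gives
\[
u(t)\le1-D(\sigma)\int_0^tu(s)\,\dd s\le1 .
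\]
A bounded convex function on $[0,\infty)$ is nonincreasing. Finally, $u$ and $\dot u$ are bounded,
so we may take Laplace transforms in the equation for $u$. This gives
$D(\sigma+\xi)\widehat u(\xi)=1$.
\end{proof}

\subsection{Asymptotics of a monotone function}

The next lemma is the pure-power case of Karamata's theorem for monotone densities. We include a
version of the classical rescaling proof; compare \cite[Section~XIII.5]{Feller}.

\begin{lemma}[Karamata]
\label{lem:karamata}
Let $u:[0,\infty)\to[0,1]$ be nonincreasing and let $0<\beta\le1$. If
$\xi^\beta\widehat u(\xi)\to K<\infty$ as $\xi\downarrow0$, then
$t^{1-\beta}u(t)\to K/\Gamma(\beta)$ as $t\to\infty$.
\end{lemma}

\begin{proof}
For $\beta=1$, note that $\xi\widehat u(\xi)=\int_0^\infty e^{-s}u(s/\xi)\,\dd s\to u(\infty)$.

Let $\beta<1$. The hypothesis and the bound $\widehat u(\xi)\le1/\xi$ show that
$\xi^\beta\widehat u(\xi)$ is bounded on $(0,\infty)$. By monotonicity,
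$tu(t)\le e\,\widehat u(1/t)\le Ct^\beta$ for all $t>0$. The nonincreasing functions
$u_T(s)=T^{1-\beta}u(Ts)$ therefore satisfy
\[
0\le u_T(s)\le Cs^{\beta-1},\qquad
\widehat{u_T}(\xi)=T^{-\beta}\widehat u(\xi/T)\longrightarrow K\xi^{-\beta}\quad(T\to\infty).
\]
By Helly's selection principle, every sequence $T\to\infty$ has a subsequence along which $u_T$
converges pointwise on $(0,\infty)$. By dominated convergence the limit has transform
$K\xi^{-\beta}$. Uniqueness of Laplace transforms identifies it with $Ks^{\beta-1}/\Gamma(\beta)$
almost everywhere, and hence everywhere, since the limit is monotone. Taking $s=1$ proves the claim.
\end{proof}

%% ============================================================================
\section{The modal stability criterion}
\label{sec:modal}
%% ============================================================================

\subsection{The three cases}

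The modal resolvent, that is, the Laplace transform of the solution matrix of \eqref{eq:mode}, has
entries $1/(\xi+\delta)$, $0$, $\widehat k(\xi)/((\xi+\delta)D(\xi))$, and $1/D(\xi)$. A real number
$\xi_*$ is its \emph{rightmost singularity} if this matrix is analytic for $\re\xi>\xi_*$ and
unbounded as $\xi\downarrow\xi_*$.

\begin{theorem}[Modal trichotomy; {\cite[Theorem~4.1]{HM}}]
\label{thm:modal}
Let Assumptions~\ref{ass:modes} and~\ref{ass:kernel} hold, and let $(x,\lambda)$ solve
\eqref{eq:mode}. Then $x(t)=x_0e^{-\delta t}$, and $\lambda$ behaves as follows.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em,itemsep=4pt]
\item \emph{(Subcritical)} If $\rho<c$, then $D$ has no zero in $\re\xi\ge0$ and the mode is
asymptotically stable. Under \ref{C1}, $D$ is analytic and zero-free on some half-plane
$\re\xi\ge-\omega_\lambda$ with $\omega_\lambda>0$. For every such $\omega_\lambda$ and every
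$0<\omega<\min\{\omega_\lambda,\delta\}$, there is $M$ with
\[
|\lambda(t)|\le Me^{-\omega t}(|x_0|+|\lambda_0|).
\]
Under \ref{C2}, $|\lambda(t)|\le M(1+t)^{-1-\beta}(|x_0|+|\lambda_0|)$.

\item \emph{(Critical)} If $\rho=c$, then $0$ is the only zero of $D$ in $\re\xi\ge0$ and is the
rightmost singularity. Under \ref{C1} the zero is simple, with $D'(0)>0$. As $t\to\infty$,
\[
\lambda(t)\to\frac{m(0)}{D'(0)}\quad\text{under \ref{C1}},\qquad
t^{1-\beta}\lambda(t)\to\frac{m(0)}{ab\,\Gamma(\beta)}\quad\text{under \ref{C2}}.
\]
These limits are nonzero exactly for data off the line $cx_0+\delta\lambda_0=0$.

\item \emph{(Supercritical)} If $\rho>c$, then $D$ has a unique positive zero $\xi_*$. It is simple
and is the rightmost singularity, and $e^{-\xi_*t}\lambda(t)\to m(\xi_*)/D'(\xi_*)$. For
$(x_0,\lambda_0)=(0,1)$ one has $\lambda(t)\ge e^{\xi_*t}/D'(\xi_*)>0$ for all $t\ge0$, so the mode
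is unstable.
\end{enumerate}
\end{theorem}

\begin{proof}
The formula for $x$ is immediate. On the real interval where $\widehat k$ converges, $D$ is
continuous and strictly increasing, with $D(0)=c-\rho$ and $D(\infty)=\infty$. For $\re\xi$ in that
interval,
\begin{equation}
\label{eq:realpart}
\re D(\xi)-D(\re\xi)=\int_0^\infty e^{-t\re\xi}\big(1-\cos(t\im\xi)\big)k(t)\,\dd t\ge0,
\end{equation}
with strict inequality if $\rho>0$ and $\im\xi\ne0$.

\smallskip
\emph{(i)} Here $D(0)>0$, so \eqref{eq:realpart} excludes zeros in $\re\xi\ge0$.

Under \ref{C1}, continuity gives $D(-\omega_\lambda)>0$ for small $\omega_\lambda\in(0,\eta)$, and
\eqref{eq:realpart} provides a half-plane as stated. Now take any such half-plane and any
$0<\omega<\min\{\omega_\lambda,\delta\}$. The integral $\widehat k(-\omega)$ converges.\footnote{This
holds even if $D$ is given on the half-plane by analytic continuation. Indeed, the Taylor series of
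$\widehat k$ at $0$ then converges at $-\omega$, and its sum there is
$\sum_{i\ge0}\frac{\omega^i}{i!}\int_0^\infty t^ik(t)\,\dd t=\int_0^\infty e^{\omega t}k(t)\,\dd t$.
This is the classical argument of Pringsheim and Landau.}
Since $D$ has no zero on $[-\omega,0]$, we have $D(-\omega)>0$. Lemma~\ref{lem:monotone} with
$\sigma=-\omega$ gives $0\le R(t)\le e^{-\omega t}$.

Under \ref{C2}, use Lemma~\ref{lem:monotone} with $\sigma=0$. Then $R$ is nonnegative and
nonincreasing, and $\int_0^\infty R=1/D(0)$ by monotone convergence. Since
$\int_0^t(1-e^{-s/t})\,\dd s=t/e$,
\begin{equation}
\label{eq:algebraic}
\frac{tR(t)}{e}\le\int_0^\infty(1-e^{-s/t})R(s)\,\dd s=\frac1{D(0)}-\frac1{D(1/t)}=O(t^{-\beta})
\qquad(t\to\infty).
\end{equation}

Lemma~\ref{lem:transfer}, with $w(t)=e^{\omega t}$ or $w(t)=(1+t)^{1+\beta}$, gives the two bounds on
$\lambda$. Each of them implies asymptotic stability.

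\smallskip
\emph{(ii) and (iii)} Now $D(0)\le0$, so $D$ has exactly one zero $\xi_*$ in $[0,\infty)$, and
$\xi_*=0$ precisely when $\rho=c$. By \eqref{eq:realpart} there is no other zero in
$\re\xi\ge\xi_*$, so $\xi_*$ is the rightmost singularity. By Lemma~\ref{lem:monotone},
$u(t)=e^{-\xi_*t}R(t)$ is nonincreasing with values in $[0,1]$, and
$\widehat u(\xi)=1/D(\xi_*+\xi)$.

If $\xi_*>0$ or \ref{C1} holds, then $D$ is analytic at $\xi_*$ and
\[
D'(\xi_*)=1+\int_0^\infty te^{-\xi_*t}k(t)\,\dd t>0 .
\]
Hence $\xi\widehat u(\xi)\to1/D'(\xi_*)$, and $u$ decreases to $1/D'(\xi_*)$ by the case $\beta=1$ of
Lemma~\ref{lem:karamata}. This proves the lower bound in (iii), because $\lambda=R$ for the data
$(0,1)$. Lemma~\ref{lem:transfer} with $w(t)=e^{-\xi_*t}$ gives the limit for general data.

In the remaining case, $\xi_*=0$ and \ref{C2} holds. Then $a>0$ and $D(\xi)\sim ab\,\xi^\beta$ as
$\xi\downarrow0$, so Lemma~\ref{lem:karamata} gives $t^{1-\beta}R(t)\to1/(ab\,\Gamma(\beta))$.
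Lemma~\ref{lem:transfer} with $w(t)=(1+t)^{1-\beta}$ completes the proof.
\end{proof}

\begin{remark}[Generic data]
In \cite{HM} the critical law under \ref{C2} is written $|\lambda(t)|\sim Ct^{-(1-\beta)}$, with $C$
unspecified. Like the neutral limit, it has to be read for generic data, as the zero solution shows.
Part (ii) identifies both $C$ and the exceptional data.
\end{remark}

\subsection{Stability of the network}

\begin{corollary}[Global criterion]
\label{cor:global}
Let Assumptions~\ref{ass:modes} and~\ref{ass:kernel} hold, and put $\rho^{\max}=\max_ja_jG$. Under
\ref{C1}, system \eqref{eq:network} is globally asymptotically stable if and only if
$\rho^{\max}<c_\lambda$. Under \ref{C2}, it is globally asymptotically stable if and only if
$\rho^{\max}\le c_\lambda$.
\end{corollary}

\begin{proof}
The system is a finite orthogonal sum of its modes. By linearity, it is globally asymptotically
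stable exactly when the solution matrix of each mode tends to zero. By Theorem~\ref{thm:modal}, this
happens for subcritical modes, for critical modes under \ref{C2}, and in no other case.
\end{proof}

\begin{remark}[The endpoint]
Corollary~4.3 of \cite{HM} asserts that $\rho^{\max}<c_\lambda$ is necessary in both classes. A
counterexample is $A=c_\lambda I$ with the Mittag-Leffler kernel of \cite{HM}, for which
$\widehat g(\xi)=1/(1+\xi^\beta)$. Then $\rho^{\max}=c_\lambda$, yet every solution is
$O(t^{\beta-1})$. The trichotomy itself is unaffected. Decay of critical resolvents for kernels with
infinite first moment was already known; see \cite[Section~3.1]{AK}.
\end{remark}

%% ============================================================================
\section{Discussion}
\label{sec:discussion}
%% ============================================================================

Beyond the positivity of $k$, complete monotonicity is used once: it factors $k(p+q)$ in
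\eqref{eq:restart}. From then on, the rates depend only on the values of $D$ at real points. Helly's
principle and uniqueness of Laplace transforms are needed only for the critical rate under
\ref{C2}. The subcritical estimate \eqref{eq:algebraic} uses less than \ref{C2}, since the bound
$G-\widehat g(\xi)=O(\xi^\beta)$ suffices.

The method depends on the sign of the gain. For $a<0$ the form in \eqref{eq:restart} is indefinite,
and the convexity argument does not apply. We have treated one fixed regime with a common
eigenbasis, which is the setting of the trichotomy. The results of \cite{HM} on noncommuting
excitation, quenched amplification, and the Hawkes limit are separate statements and are not
addressed here.

\begin{thebibliography}{9}

\bibitem{AK} J.A.D.~Appleby and K.~Krol,
Long memory in a linear stochastic Volterra differential equation,
arXiv:1009.1304, 2010.

\bibitem{DS} D.~Darrow and G.~Stepaniants,
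A spectral theory of scalar Volterra equations,
arXiv:2503.06957, 2025.

\bibitem{Feller} W.~Feller,
\emph{An Introduction to Probability Theory and Its Applications, Vol.~II}, 2nd ed., Wiley, 1971.

\bibitem{HM} M.~Herrera-Mar\'in,
Regime-switching Volterra operators: modal stability and quenched amplification,
arXiv:2606.23558, June 2026.

\bibitem{HM2} M.~Herrera-Mar\'in,
Fractional Laplace neural operators: exact architectures, an expressivity frontier at criticality,
and certified stability for memory-driven network dynamics,
arXiv:2610.00515, 2026.

\bibitem{Kingman} J.F.C.~Kingman,
Markov transition probabilities II. Completely monotonic functions,
\emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 9 (1967), pp.~1--9.

\bibitem{SSV} R.L.~Schilling, R.~Song, and Z.~Vondra\v{c}ek,
\emph{Bernstein Functions: Theory and Applications}, 2nd ed., De Gruyter, 2012.

\end{thebibliography}
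\end{document}
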